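\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Fb}{\bar{\mathbf{F}}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\csep}{\perp_{\mathrm{col}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Complete Color Separation for\\ Colored Markov Random Fields}
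\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Colored Markov Random Field (CMRF) represents a Gaussian edge signal on a simplicial complex by a graph with two link colors. Two sufficient conditions for independence are known: graph separation, and, when nothing is conditioned on, the absence of monochromatic paths. We replace them by one criterion for arbitrary conditioning sets, in which a walk may change color only at special nodes called gates. The criterion is tested in linear time and is complete: for almost all parameters, it gives exactly the conditional independences of the signal. It is sound for arbitrary non-Gaussian interactions and unequal noise levels, and it remains complete for every non-degenerate sub-Gaussian choice of latent laws. When separation fails, a minimum cut formula gives the generic rank of the conditional cross-covariance in the Gaussian model. As an application, we show that the same number is the least number of linear measurements that decouple two groups of sensors.
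\end{abstract}

\section{Introduction}
A graphical model is read through a separation criterion, which turns connectivity into statements of conditional independence. The criterion is \emph{sound} if these statements are true, and \emph{complete} if it misses none that the model entails. Separation in undirected graphs and $d$-separation in directed acyclic graphs have both properties \cite{lauritzen,pearl,lnenicka}. In the standard parametric families, almost every distribution is even \emph{faithful}, meaning that it has no independences besides those of the graph \cite{meek,boeken}. For Gaussian graphical models, trek separation refines this picture by giving the generic rank of each block of the covariance matrix \cite{trek}.

Flows on networks, and more generally signals on the simplices of a complex, carry structure that a plain graph does not record. Their components interact through divergences and through circulations, and Hodge theory makes these two mechanisms orthogonal \cite{tsp}. Several probabilistic models exploit this structure. The work in \cite{sardellitti} estimates dependencies among edge variables, \cite{yang} builds Gaussian processes from the Hodge components, and \cite{navarro} studies stationarity. The Simplicial Gaussian Model (SGM) of \cite{sgm} derives the law of an edge signal from latent variables on vertices and triangles.

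The closest work to ours is by Marinucci \emph{et al.}~\cite{cmrf}, who associate a Colored Markov Random Field (CMRF) with the SGM. Their main theorem states that the signal is globally Markov on this graph, and that two sets with no monochromatic path between them are marginally independent. The theorem has no converse, does not use the colors once a variable is conditioned on, and assumes a Gaussian signal with homogeneous noise. Non-Gaussian signals and unequal noise levels are proposed as future work in \cite{cmrf} and \cite{sgm}, respectively. We know of no later strengthening. The classical completeness results do not apply, since the SGM ties the entries of the precision matrix together and can be unfaithful to its uncolored graph for every parameter value.

In this paper we determine the full independence structure of CMRFs. We define color separation given an arbitrary set, and prove that it is sound and complete, for Gaussian and non-Gaussian signals alike (Theorem~\ref{thm:main}). Both parts of the theorem in \cite{cmrf} are special cases of soundness, and an example on five vertices shows that the new statements are not logical consequences of the old ones. Color separation turns out to be the zero case of a minimum cut formula for the generic rank of conditional cross-covariances. Finally, we use this formula to find the fewest linear measurements that make two groups of edge variables independent (Theorem~\ref{thm:dec}).

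\section{Background}\label{sec:background}

\spara{Simplicial Complexes.}
Let $\cX$ be a finite oriented simplicial complex, with arbitrary homology, and fix $p\ge1$. We write $\cV,\cE,\cT$ for its simplices of order $p-1,p,p+1$. We call them \emph{vertices}, \emph{edges} and \emph{triangles} for every $p$, and reserve \emph{nodes} and \emph{links} for graphical models. The incidence matrices $\mb B_p\in\mathbb R^{\cV\times\cE}$ and $\mb B_{p+1}\in\mathbb R^{\cE\times\cT}$ have an entry $\pm1$ where one simplex is a face of the other, and $0$ elsewhere. They satisfy $\mb B_p\mb B_{p+1}=\mb 0$.

\spara{Incidence Vectors.}
For $\alpha\in\cV\cup\cT$, let $\w_\alpha\in\mathbb R^\cE$ be the corresponding row of $\mb B_p$ or column of $\mb B_{p+1}$. Thus $\w_\alpha^\top\x$ is a divergence or a circulation of the edge signal $\x$. We say that $\alpha$ \emph{touches} $e$ if $w_\alpha(e)\neq0$. We use two elementary facts.
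\begin{itemize}
\item[(F1)] Two distinct vertices touch at most one common edge, their union. Two distinct triangles touch at most one common edge, their intersection.
\item[(F2)] If a vertex $v$ and a triangle $t$ touch a common edge, they touch exactly two, $e$ and $e'$. Then $v=e\cap e'$, $t=e\cup e'$, and $w_v(e)w_t(e)=-w_v(e')w_t(e')$.
\end{itemize}

\spara{Colored Markov Random Fields.}
Fix a set $\cH\subseteq\cV\cup\cT$ of \emph{active} simplices. The CMRF $G$ has node set $\cE$. Two distinct edges are joined by a \emph{lower} link if an active vertex touches both, and by an \emph{upper} link if an active triangle touches both. A link with both colors is \emph{bicolored}.

In \cite{cmrf}, $p=1$ and $\x$ is centered Gaussian with precision matrix $k\mb I-\sum_{\alpha\in\cH}d_\alpha\w_\alpha\w_\alpha^\top\succ0$, where $d_\alpha>0$. For disjoint $\cA,\cB,\cS\subseteq\cE$, Theorem~1 of \cite{cmrf} states that (i) $\x_\cA\ind\x_\cB\mid\x_\cS$ if all paths from $\cA$ to $\cB$ meet $\cS$, and (ii) $\x_\cA\ind\x_\cB$ if none of these paths is monochromatic.

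\spara{Mixed Matrices.}
The next lemma is a special case of the known rank formula for mixed matrices \cite{murota}. We include a proof for completeness. We write $\mb Q[I,J]$ for the submatrix with rows $I$ and columns $J$.

\begin{lemma}\label{lem:mixed}
Let $\mb Q$ be a real matrix with rows indexed by $\cA\sqcup\cH$ and columns by $\cB\sqcup\cH$. Form $\mb Q(\mb z)$ by adding a separate indeterminate $z_\alpha$ to entry $(\alpha,\alpha)$ for each $\alpha\in\cH$. Then, over the field $\mathbb R(\mb z)$,
\[
\rank\mb Q(\mb z)=|\cH|+\min_{\cU\subseteq\cH}\rank\mb Q[\cA\cup\cU,\cB\cup(\cH\setminus\cU)].
\]
\end{lemma}
\begin{proof}
We use induction on $|\cH|$, the empty case being trivial. Fix $\alpha\in\cH$. Let $r$ be the rank of $\mb Q(\mb z)$, and let $r_1,r_2,r_0$ be its ranks after deleting row $\alpha$, column $\alpha$, or both. Then $r_1,r_2\in\{r_0,r_0+1\}$ and $r\le1+\min(r_1,r_2)$.

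Take a non-zero minor of size $r_0$ that avoids row and column $\alpha$, and border it with them. The result has a non-zero coefficient of $z_\alpha$, so $r\ge r_0+1$. If $r_1=r_2=r_0+1$, then row $\alpha$ is not a combination of the other rows, because $r_2>r_0$, and so $r=r_1+1$. In all cases $r=1+\min(r_1,r_2)$.

By induction, $r_1$ is $|\cH|-1$ plus the minimum over the sets $\cU\not\ni\alpha$, and $r_2$ is $|\cH|-1$ plus the minimum over the sets $\cU\ni\alpha$.
\end{proof}

\spara{Analytic Functions.}
The Laplace transform of a positive measure is real analytic on the interior of the set where it is finite, and may be differentiated there under the integral sign \cite[Ch.~2]{brown}. A real analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero \cite{mityagin}.

\section{Conditional Color Separation}
We first enlarge the signal model, and then define the separation criterion and prove that it is exact.

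\spara{Colored fields.}
Fix $\mb K=\diag(k_e)_{e\in\cE}\succ0$. A \emph{colored field} is a random vector $\x\in\mathbb R^\cE$ with density
\begin{equation}\label{eq:field}
\pi(\x)\;\propto\;\exp\bigl(-\tfrac12\x^\top\mb K\x\bigr)\prod_{\alpha\in\cH}f_\alpha(\w_\alpha^\top\x).
\end{equation}
The \emph{potentials} $f_\alpha:\mathbb R\to[0,\infty)$ are arbitrary Borel functions for which the right-hand side has a finite, positive integral. Two families are of special interest.

The \emph{Gaussian family} has $f_\alpha(u)=\exp(d_\alpha u^2/2)$ with $d_\alpha\ne0$, and hence precision matrix
\begin{equation}\label{eq:omega}
\bm\Omega=\mb K-\mb W\mb D\mb W^\top\succ0,
\end{equation}
where $\mb W=[\w_\alpha]_{\alpha\in\cH}$ and $\mb D=\diag(\mb d)$. The model of \cite{cmrf} is the case $\mb K=k\mb I$, $d_\alpha>0$. A property holds for \emph{generic} $\mb d$ if it holds for all admissible $\mb d$ outside the zero set of a non-zero polynomial.

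A \emph{latent family} is specified by probability laws $\mu_\alpha$ on $\mathbb R$, none a point mass, with $\int\exp(ch^2)\mu_\alpha(dh)<\infty$ for some $c>0$. Binary, uniform and Gaussian laws all qualify. Its potentials are
\begin{equation}\label{eq:latent}
f_\alpha(u)=\int\exp(\theta_\alpha hu)\,\mu_\alpha(dh).
\end{equation}
This is a harmonium \cite{welling} whose weights are multiples of the incidence vectors. Given the latent variables $h_\alpha$, the signal is $\mb K^{-1}\sum_\alpha\theta_\alpha h_\alpha\w_\alpha$ plus $N(0,\mb K^{-1})$ noise, as in the SGM. Let $\Theta$ be the interior of the set of couplings $\bm\theta$ for which \eqref{eq:field} is integrable. It is convex by H\"older's inequality, and it contains $\mb 0$ by the assumption on the tails.

\spara{Gates and open walks.}
From now on, $\cA,\cB,\cS\subseteq\cE$ are disjoint, with $\cA,\cB$ non-empty. A node $e\notin\cS$ is a \emph{gate} if a bicolored link joins it to a node $e'$ such that
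\[
e'\in\cS\qquad\text{or}\qquad k_{e'}\neq k_e .
\]
For homogeneous noise, the gates are just the bicolored neighbors of $\cS$.

A \emph{colored walk} is a sequence of nodes $e_0,\dots,e_n$, with repetitions allowed, together with colors $c_1,\dots,c_n$ such that $\{e_{i-1},e_i\}$ is a link carrying the color $c_i$. It is \emph{open} given $\cS$ if it avoids $\cS$ and $e_i$ is a gate whenever $c_i\ne c_{i+1}$. We say that $\cA$ and $\cB$ are \emph{color-separated given $\cS$}, written
\[
\cA\csep\cB\mid\cS,
\]
if no open walk leads from $\cA$ to $\cB$. Conditioning therefore blocks some walks and opens others, as it does in $d$-separation \cite{pearl,shachter}.

\spara{Minimum cut rank.}
Let $\mb R=\diag(\rho_e)$, where $\rho_e=1/k_e$ for $e\notin\cS$ and $\rho_e=0$ for $e\in\cS$. Subscripts on $\mb I$ and $\mb W$ select columns. For $\cU\subseteq\cH$, put
\[
\mb F_\cU=[\,\mb I_\cA\ \ \mb W_\cU\,],\qquad
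\Fb_\cU=[\,\mb I_\cB\ \ \mb W_{\cH\setminus\cU}\,],
\]
and define
\begin{equation}\label{eq:kappa}
\kappa(\cA,\cB\mid\cS)=\min_{\cU\subseteq\cH}\rank\bigl(\mb F_\cU^\top\mb R\,\Fb_\cU\bigr).
\end{equation}
Each active simplex is assigned to the side of $\cA$ or to that of $\cB$, and the cost of the assignment is the rank of the coupling between the sides. Cuts are measured by rank in the same way in the theory of rank-width \cite{oum}.

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\cX$, $p$, $\cH$ and $\mb K$. The following hold simultaneously for all triples $(\cA,\cB,\cS)$.
\begin{enumerate}
\item For every colored field,
\[
\cA\csep\cB\mid\cS\;\Longrightarrow\;\x_\cA\ind\x_\cB\mid\x_\cS .
\]
\item In the Gaussian family with generic $\mb d$, and in every latent family for almost every $\bm\theta\in\Theta$,
\[
\cA\csep\cB\mid\cS\;\Longleftrightarrow\;\x_\cA\ind\x_\cB\mid\x_\cS .
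\]
\item In the Gaussian family,
\[
\rank\Cov(\x_\cA,\x_\cB\mid\x_\cS)\le\kappa(\cA,\cB\mid\cS),
\]
with equality for generic $\mb d$.
\end{enumerate}
\end{theorem}

The proof rests on four lemmas. Only the first uses the simplicial structure.

\begin{lemma}\label{lem:walk}
$\cA\csep\cB\mid\cS$ if and only if $\kappa(\cA,\cB\mid\cS)=0$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the graph on $\cH$ in which distinct $\alpha,\beta$ are adjacent when $\w_\alpha^\top\mb R\w_\beta\ne0$. We have $\mb I_\cA^\top\mb R\mb I_\cB=\mb 0$, and $\rho_e>0$ on $\cA\cup\cB$. Hence $\mb F_\cU^\top\mb R\Fb_\cU=\mb 0$ exactly when $\cU$ is a union of components of $\Gamma$ that contains every active simplex touching $\cA$ and none touching $\cB$. It follows that $\kappa>0$ if and only if
\begin{itemize}
\item[($*$)] some component of $\Gamma$ contains a simplex touching $\cA$ and a simplex touching $\cB$, possibly the same one.
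\end{itemize}

By (F1), two distinct active simplices of the same order are adjacent if and only if they touch a common edge outside $\cS$. For an active vertex $v$ and an active triangle $t$ with a common edge, (F2) gives
\begin{equation}\label{eq:corner}
\w_v^\top\mb R\w_t=\pm(\rho_e-\rho_{e'}),
\end{equation}
where $\{e,e'\}$ is a bicolored link. If $v$ and $t$ are adjacent, then at least one of $e,e'$ lies outside $\cS$, and it is a gate touched by both. Conversely, every gate is touched by an active vertex and an active triangle that are adjacent. Thus all active simplices touching a given gate lie in one component of $\Gamma$.

Suppose that $e_0,\dots,e_n$ is an open walk from $\cA$ to $\cB$. Let $\alpha_i$ be the active simplex that gives step $i$ its color. Both $\alpha_i$ and $\alpha_{i+1}$ touch $e_i\notin\cS$, and either they have the same order or $e_i$ is a gate. In both cases they lie in the same component. This proves ($*$).

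Conversely, assume ($*$). Take a path $\alpha_1,\dots,\alpha_n$ in $\Gamma$, $n\ge1$, such that $\alpha_1$ touches some $e_0\in\cA$ and $\alpha_n$ touches some $e_n\in\cB$. For $0<i<n$, choose $e_i\notin\cS$ touched by $\alpha_i$ and $\alpha_{i+1}$, taking a gate if their orders differ. Color the step from $e_{i-1}$ to $e_i$ according to the order of $\alpha_i$. Each step either stays at one node or follows a link of its color, and the color changes only at gates.

Delete the stationary steps. Some step remains, since $e_0\ne e_n$. If two consecutive remaining steps differ in color, then the original sequence changed color at their common node, which is therefore a gate. We have obtained an open walk.
\end{proof}

\spara{Whitening.}
Replace $\x$ by $\mb K^{1/2}\x$ and $\w_\alpha$ by $\mb K^{-1/2}\w_\alpha$. This preserves the form \eqref{eq:field} and turns $\mb K$ into $\mb I$. It only rescales the coordinates of $\x$ and the rows and columns in \eqref{eq:kappa}, so no independence or rank changes. In the next three lemmas we may therefore take $\mb K=\mb I$, with \emph{arbitrary} real vectors $\w_\alpha$.

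We also allow conditioning on any linear statistic $\mb M\x$. Let $\mb P$ be the orthogonal projector onto $\ker\mb M$, and put
\[
\kappa_{\mb P}=\min_{\cU\subseteq\cH}\rank\bigl(\mb F_\cU^\top\mb P\Fb_\cU\bigr).
\]
Conditioning on $\mb M\x$ is the same as conditioning on $\mb y=(\mb I-\mb P)\x$. When $\mb M\x=\x_\cS$, we denote the projector by $\mb P_\cS$, and $\kappa_{\mb P_\cS}=\kappa(\cA,\cB\mid\cS)$.

\begin{lemma}\label{lem:sound}
If $\kappa_{\mb P}=0$, then $\x_\cA\ind\x_\cB\mid\mb M\x$ for every colored field.
\end{lemma}
\begin{proof}
Choose $\cU$ with $\mb F_\cU^\top\mb P\Fb_\cU=\mb 0$. Write $\x=\mb y+\mb u+\mb v$, where $\mb u\in\im(\mb P\mb F_\cU)$ and $\mb v$ lies in the orthogonal complement of this space within $\ker\mb M$. Then $\mb F_\cU^\top\mb v=(\mb P\mb F_\cU)^\top\mb v=\mb 0$, and $\Fb_\cU^\top\mb u=\mb 0$ by the choice of $\cU$.

Consequently, $\x_\cA$ and the $\w_\alpha^\top\x$ with $\alpha\in\cU$ are functions of $(\mb y,\mb u)$, while $\x_\cB$ and the remaining $\w_\alpha^\top\x$ are functions of $(\mb y,\mb v)$. Since $\|\x\|^2=\|\mb y\|^2+\|\mb u\|^2+\|\mb v\|^2$, the density has the form $g_1(\mb y,\mb u)g_2(\mb y,\mb v)$. Thus $\mb u\ind\mb v\mid\mb y$, and the claim follows.
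\end{proof}

\begin{lemma}\label{lem:rank}
In the Gaussian family, $\Cov(\x_\cA,\x_\cB\mid\mb M\x)$ has rank at most $\kappa_{\mb P}$, with equality for generic $\mb d$.
\end{lemma}
\begin{proof}
The case $\mb P=\mb 0$ is trivial. Otherwise, let the columns of $\mb N$ be an orthonormal basis of $\ker\mb M$, and put $\mb V=\mb N^\top\mb W$. Restricting the density to a translate of $\ker\mb M$ gives
\begin{equation}\label{eq:condcov}
\Cov(\x\mid\mb M\x)=\mb N(\mb I-\mb V\mb D\mb V^\top)^{-1}\mb N^\top .
\end{equation}
Since $\det(\mb I-\mb D\mb V^\top\mb V)=\det(\mb I-\mb V\mb D\mb V^\top)>0$, the matrix $\mb E=\mb W^\top\mb P\mb W-\mb D^{-1}$ is invertible. By the Woodbury identity, \eqref{eq:condcov} equals $\mb P-\mb P\mb W\mb E^{-1}\mb W^\top\mb P$. Its $(\cA,\cB)$ block is therefore the Schur complement of $\mb E$ in
\[
\mb T=\begin{bmatrix}\mb I_\cA^\top\mb P\mb I_\cB&\mb I_\cA^\top\mb P\mb W\\ \mb W^\top\mb P\mb I_\cB&\mb E\end{bmatrix},
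\]
and has rank $\rank\mb T-|\cH|$.

Now $\mb T$ is the matrix $\mb Q(\mb z)$ of Lemma~\ref{lem:mixed}, for $\mb Q=[\mb I_\cA\ \mb W]^\top\mb P[\mb I_\cB\ \mb W]$, evaluated at $z_\alpha=-1/d_\alpha$. By that lemma, $\mb Q(\mb z)$ has rank $|\cH|+\kappa_{\mb P}$. Evaluation cannot increase the rank. It preserves the rank wherever a fixed non-zero minor of that size does not vanish, and clearing denominators turns this minor into a non-zero polynomial in $\mb d$.
\end{proof}

For latent families we use the familiar reduction of faithfulness to the non-vanishing of an analytic function \cite{meek,boeken}. The difficulty is to prove non-vanishing for arbitrary latent laws. We do so by finding a Taylor coefficient that depends only on their variances.

\begin{lemma}\label{lem:latent}
If $\kappa_{\mb P}>0$, then in every latent family the statement $\x_\cA\ind\x_\cB\mid\mb M\x$ fails for almost every $\bm\theta\in\Theta$.
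\end{lemma}
\begin{proof}
\emph{Step 1: a square-free Gaussian coefficient.}
By Lemma~\ref{lem:rank}, there are $a\in\cA$ and $b\in\cB$ for which the $(a,b)$ entry $\sigma(\mb d)$ of \eqref{eq:condcov} is a non-zero rational function. Let $\mb n_a^\top,\mb n_b^\top$ be the corresponding rows of $\mb N$. Then $\sigma(\mb d)=q(\mb d)/\det(\mb I-\mb V\mb D\mb V^\top)$, where
\[
q(\mb d)=-\det\begin{bmatrix}\mb I-\mb V\mb D\mb V^\top&\mb n_b\\ \mb n_a^\top&0\end{bmatrix}.
\]
Each $d_\alpha$ multiplies a matrix of rank at most one, so $q$ has degree at most one in each variable. The denominator equals $1$ at $\mb d=\mb 0$, so $\sigma$ and $q$ have the same terms of lowest degree. Hence, for some possibly empty $\mathcal J\subseteq\cH$, the monomial $\prod_{\alpha\in\mathcal J}d_\alpha$ has a coefficient $\gamma\ne0$ in the Taylor series of $\sigma$ at $\mb 0$.

\emph{Step 2: an analytic obstruction.}
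Put $\mu=\bigotimes_\alpha\mu_\alpha$ and $\mb m=\sum_\alpha\theta_\alpha h_\alpha\w_\alpha$. For $\mb y\perp\ker\mb M$ and $\bm\xi\in\mathbb R^\cE$, define
\begin{align}
&\Psi(\bm\theta,\mb y,\bm\xi)\notag\\
&\quad=\int\!\!\int_{\ker\mb M}\mathrm e^{-\|\mb u\|^2/2+\mb m^\top(\mb y+\mb u)+\bm\xi^\top\mb u}\,d\mb u\,\mu(d\mb h)\label{eq:psi1}\\
&\quad=C\int\mathrm e^{\|\mb P(\mb m+\bm\xi)\|^2/2+\mb m^\top\mb y}\,\mu(d\mb h),\label{eq:psi2}
\end{align}
where $C>0$ is a constant.

The integral of \eqref{eq:field} is proportional to $\int\exp(\|\mb m\|^2/2)\,d\mu$. If $\bm\theta\in\Theta$, then $(1+\varepsilon)\bm\theta\in\Theta$ for some $\varepsilon>0$, so $\exp((1+\varepsilon)^2\|\mb m\|^2/2)$ is $\mu$-integrable. For $(\mb y,\bm\xi)$ in a bounded set, a multiple of this function dominates the integrand of \eqref{eq:psi2} and its first two derivatives in $\bm\xi$. Therefore $\Psi$ is finite and positive, and
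\[
c(\bm\theta,\mb y)=\partial_{\xi_a}\partial_{\xi_b}\log\Psi(\bm\theta,\mb y,\bm\xi)\big|_{\bm\xi=\mb 0}
\]
is continuous in $\mb y$.

By \eqref{eq:psi1}, $c(\bm\theta,\mb y)$ is the conditional covariance of $x_a$ and $x_b$ given $\mb y$. The vector $\mb y$ has a positive density on $(\ker\mb M)^\perp$. Conditional independence thus forces $c(\bm\theta,\mb y)=0$ for almost every $\mb y$, and by continuity $c(\bm\theta,\mb 0)=0$.

Again by \eqref{eq:psi1}, $\Psi(\bm\theta,\mb 0,\bm\xi)$ is a Laplace transform in $(\bm\theta,\bm\xi)$, for the statistics $h_\alpha\w_\alpha^\top\mb u$ and $\mb u$. It is finite on $\Theta\times\mathbb R^\cE$. Hence $c(\cdot,\mb 0)$ is analytic on the connected open set $\Theta$, and it suffices to show that it is not identically zero.

\emph{Step 3: matching two moments.}
For a multi-index $\bm\nu$, differentiation of \eqref{eq:psi1} gives
\begin{align*}
\partial_{\bm\theta}^{\bm\nu}\Psi(\mb 0,\mb 0,\bm\xi)={}&\prod_\alpha\int h^{\nu_\alpha}\mu_\alpha(dh)\\
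&\times\int_{\ker\mb M}\prod_\alpha(\w_\alpha^\top\mb u)^{\nu_\alpha}\,\mathrm e^{-\|\mb u\|^2/2+\bm\xi^\top\mb u}\,d\mb u .
\end{align*}
By the chain rule, $\partial_{\bm\theta}^{\bm\nu}\log\Psi$ involves only derivatives of $\Psi$ whose multi-index is at most $\bm\nu$ in each entry. Thus the Taylor coefficient of $\prod_{\alpha\in\mathcal J}\theta_\alpha^2$ in $c(\cdot,\mb 0)$ depends on each $\mu_\alpha$ only through its mean $\eta_\alpha$ and its variance $s_\alpha^2>0$.

To compute this coefficient, we may therefore take $\mu_\alpha=N(\eta_\alpha,s_\alpha^2)$. Then
\[
f_\alpha(u)=\exp\bigl(\theta_\alpha\eta_\alpha u+s_\alpha^2\theta_\alpha^2u^2/2\bigr).
\]
For small $\bm\theta$, the field is Gaussian with precision \eqref{eq:omega}, where $d_\alpha=s_\alpha^2\theta_\alpha^2$. The linear terms affect only its mean. Hence $c(\bm\theta,\mb 0)=\sigma((s_\alpha^2\theta_\alpha^2)_\alpha)$, and the coefficient is $\gamma\prod_{\alpha\in\mathcal J}s_\alpha^2\ne0$.
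\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whiten, and take $\mb M\x=\x_\cS$.

1) Color separation gives $\kappa=0$ by Lemma~\ref{lem:walk}, and Lemma~\ref{lem:sound} applies.

2) One implication is part 1. If color separation fails, then $\kappa>0$ by Lemma~\ref{lem:walk}. Independence then fails for generic $\mb d$ by Lemma~\ref{lem:rank}, and for almost every $\bm\theta$ by Lemma~\ref{lem:latent}.

3) This is Lemma~\ref{lem:rank}.

There are finitely many triples. Multiplying their exceptional polynomials, and taking the union of their null sets, makes the statements simultaneous.
\end{proof}

Part 1 contains the theorem of \cite{cmrf}. If $\cS$ meets every path from $\cA$ to $\cB$, no walk between them is open. If $\cS=\emptyset$ and $\mb K=k\mb I$, there are no gates, and the open walks are the monochromatic ones. Part 2 then shows that the marginal criterion of \cite{cmrf} is generically necessary as well. By \eqref{eq:corner}, conditioning and unequal noise act in the same way: each breaks the local cancellation between a divergence and a circulation.

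To test color separation, take one copy of $G\setminus\cS$ with the lower links and one with the upper links, and join the two copies of every gate. A single graph search from the copies of $\cA$ decides the question, in time linear in the size of $G$.

The exceptional parameters in part 2 cannot be avoided. On one filled triangle, $\mb B_1^\top\mb B_1+\mb B_2\mb B_2^\top=3\mb I$. With homogeneous noise and four equal coefficients $d_\alpha$, the edge variables are independent although $G$ is complete.

\spara{An example.}
Take $p=1$ and $\mb K=k\mb I$. Let $\cX$ consist of the triangles $123$, $234$, $345$, $145$, $134$ and their faces. It is contractible, so it meets the assumptions of \cite{cmrf}. Let the first four triangles and the vertex $1$ be active. The upper links connect all nine nodes. The lower links form a clique on $12,13,14,15$, and the bicolored links are $\{12,13\}$ and $\{14,15\}$.

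Given $\cS=\{34\}$ there are no gates. The node $23$ has no lower link, and upper walks from it that avoid $34$ stay in $\{12,13,23,24\}$. Hence
\begin{equation}\label{eq:example}
x_{23}\ind x_{15}\mid x_{34},
\end{equation}
although the path $23,12,15$ avoids $34$. Since the upper graph is connected, the theorem of \cite{cmrf} yields here only the ordinary separations of $G$. Some Gaussian vector has exactly those independences \cite{lnenicka}, so no valid inference rule derives \eqref{eq:example} from them.

If we also condition on $13$, then $12$ becomes a gate and the walk $23,12,15$ opens. The same happens with $12$ and $13$ exchanged. If we condition on both, every walk is blocked. So, generically, \eqref{eq:example} is destroyed by either variable and restored by the pair.

No directed acyclic graph has this pattern of $d$-separations, even with hidden and selection variables. This follows from the ancestral-set argument of \cite{tian}. Write $a=23$, $b=15$, $y_1=12$, $y_2=13$, and let $Z$ consist of $34$ and the selection variables. A path that $d$-connects $a$ and $b$ given $Z\cup\{y_1\}$, but not given $Z\cup\{y_1,y_2\}$, contains $y_2$. Thus $y_2$ is an ancestor of $\{a,b,y_1\}\cup Z$, and symmetrically for $y_1$. By acyclicity, some $y_i$ is an ancestor of $\{a,b\}\cup Z$. Adding it to $Z$ leaves the moralized ancestral graph unchanged, and so cannot destroy the separation by $Z$ \cite{lauritzen}.

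\spara{The role of Gaussian noise.}
The potentials in \eqref{eq:field} are arbitrary, but the Gaussian factor is needed even for the marginal criterion.

\begin{proposition}\label{prop:noise}
Let $\cX$ be the filled triangle $123$ with the pendant edge $14$, and let $\cH=\{1,123\}$, so that no monochromatic path joins $23$ to $14$. Replace the Gaussian factor in \eqref{eq:field} by $\prod_eq_e(x_e)$, with positive probability densities $q_e$. If $x_{23}\ind x_{14}$ for all bounded, positive, continuous potentials, then $q_{12}$ and $q_{13}$ are Gaussian with equal variances.
\end{proposition}
\begin{proof}
Orient the simplices by increasing labels. Expectations refer to the product density $\prod_e q_e$. Put $X=x_{12}-x_{13}$ and $Y=-x_{12}-x_{13}$. Take $f_{123}=1+\varphi$ and $f_1=1+\psi$, with $\varphi,\psi\ge0$ continuous and compactly supported. In the resulting field, the density of $(x_{23},x_{14})$ is proportional to $q_{23}(r)q_{14}(s)\Phi(r,s)$, where
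\[
\Phi(r,s)=\mathbb E\bigl[f_{123}(X+r)f_1(Y-s)\bigr].
\]
Independence and the continuity of $\Phi$ give $\Phi(0,0)\Phi(r,s)=\Phi(r,0)\Phi(0,s)$ for all $r,s$. Letting $r,s\to\infty$, bounded convergence yields $\mathbb E[\varphi(X)\psi(Y)]=\mathbb E[\varphi(X)]\,\mathbb E[\psi(Y)]$. Hence $X$ and $Y$ are independent under the product density. By the Kac--Bernstein theorem \cite{kagan}, two independent variables whose sum and difference are independent are Gaussian with equal variances.
\end{proof}

\section{Optimal Decoupling over Colored Markov Random Fields}
We now apply the cut formula to a sensing problem. Two groups of sensors observe $\x_\cA$ and $\x_\cB$, and both know $\x_\cS$. We may install further meters, each of which broadcasts one linear combination of the edge variables. We say that a matrix $\mb L$ \emph{decouples} the groups if
\begin{equation}\label{eq:decouple}
\x_\cA\ind\x_\cB\mid(\x_\cS,\mb L\x).
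\end{equation}
Given the broadcast values, the readings of one group then carry no further information on those of the other. The least possible number of meters is given by \eqref{eq:kappa}.

\begin{theorem}\label{thm:dec}
Let $\kappa=\kappa(\cA,\cB\mid\cS)$.
\begin{enumerate}
\item There is a single matrix $\mb L$ with $\kappa$ rows for which \eqref{eq:decouple} holds for every choice of potentials.
\item If $\mb L$ has fewer than $\kappa$ rows, then in every latent family \eqref{eq:decouple} fails for almost every $\bm\theta\in\Theta$.
\item In the Gaussian family with generic $\mb d$, no matrix with fewer than $\kappa$ rows satisfies \eqref{eq:decouple}, even if it may depend on $\mb d$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in whitened coordinates. A matrix $\mb L$ there corresponds to $\mb L\mb K^{1/2}$ in the original ones. Let $\mb M$ stack $\mb I_\cS^\top$ and $\mb L$, and let $\mb P$ project onto $\ker\mb M$.

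1) Let $\cU$ attain the minimum in \eqref{eq:kappa}, and write $\mb F=\mb F_\cU$, $\Fb=\Fb_\cU$. Let $\bm\Pi$ be the orthogonal projector onto $\im(\mb P_\cS\mb F)$, and put $\mathcal Z=\im(\bm\Pi\Fb)$. Since $\ker\bm\Pi=\ker(\mb F^\top\mb P_\cS)$,
\[
\dim\mathcal Z=\rank(\mb F^\top\mb P_\cS\Fb)=\kappa .
\]
Let the rows of $\mb L$ be a basis of $\mathcal Z$, and let $\bm\Pi_{\mathcal Z}$ be the orthogonal projector onto $\mathcal Z$. From $\mathcal Z\subseteq\im\bm\Pi\subseteq\im\mb P_\cS$ we get $\mb P=\mb P_\cS-\bm\Pi_{\mathcal Z}$ and
\[
\bm\Pi_{\mathcal Z}\Fb=\bm\Pi_{\mathcal Z}\bm\Pi\Fb=\bm\Pi\Fb,\qquad
\bm\Pi\mb F=\bm\Pi\mb P_\cS\mb F=\mb P_\cS\mb F .
\]
Therefore $\mb F^\top\mb P\Fb=\mb F^\top\mb P_\cS\Fb-(\bm\Pi\mb F)^\top\Fb=\mb 0$, and Lemma~\ref{lem:sound} gives \eqref{eq:decouple}.

2) If $\mb L$ has $r<\kappa$ rows, then $\mb P_\cS-\mb P$ has rank at most $r$. Thus $\kappa_{\mb P}\ge\kappa-r>0$, and Lemma~\ref{lem:latent} applies.

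3) Conditioning a Gaussian vector on $r$ further linear functionals changes its covariance by a matrix of rank at most $r$. So \eqref{eq:decouple} implies $\rank\Cov(\x_\cA,\x_\cB\mid\x_\cS)\le r$. For generic $\mb d$, this rank is $\kappa$ by Theorem~\ref{thm:main}.
\end{proof}

Although \eqref{eq:kappa} ranges over exponentially many sets, it can be evaluated efficiently. The ranks $r(I,J)$ of the submatrices of any matrix satisfy \cite{murota}
\[
r(I,J)+r(I',J')\ge r(I\cup I',J\cap J')+r(I\cap I',J\cup J').
\]
The function minimized in \eqref{eq:kappa} is therefore submodular in $\cU$. For rational $\mb K$, a minimizer can be found in polynomial time \cite{gls}, and $\mb L$ follows by linear algebra.

The saving over single-edge sensors can be large. Take $p=1$, $\mb K=k\mb I$, and a complete bipartite graph with active vertices $u_1,\dots,u_n$ and $v_1,\dots,v_n$, oriented from the $u_i$ to the $v_j$. Attach pendant edges $a_i$ to $u_i$ and $b_j$ to $v_j$, with inactive leaves, and let $\cA=\{a_1,\dots,a_n\}$, $\cB=\{b_1,\dots,b_n\}$. Each sequence $a_i,u_iv_j,b_j$ is a lower walk. By Theorem~\ref{thm:main}, decoupling by single-edge sensors generically requires all $n^2$ middle edges. Moreover, $G$ has $n$ disjoint paths from $\cA$ to $\cB$, so an unconstrained Gaussian field on $G$ has a cross-covariance of generic rank $n$ \cite{trek}.

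In contrast, take $\cS=\emptyset$ and $\cU=\{u_1,\dots,u_n\}$. The only non-zero block of $\mb F_\cU^\top\mb R\Fb_\cU$ has all its entries equal to $-1/k$, so $\kappa=1$. The space $\mathcal Z$ is spanned by the indicator of the middle edges. One meter, reading the total flow between the two sides, decouples the groups for all potentials.

\section{Conclusions}
We have shown that the colored graph and the noise levels determine all generic conditional independences of a CMRF, through walks that change color only at gates. The same criterion governs Gaussian and non-Gaussian latent variables. Its refinement $\kappa$ gives both the generic Gaussian cross-covariance rank and the optimal number of decoupling measurements. Since Lemmas~\ref{lem:sound}--\ref{lem:latent} hold for arbitrary vectors $\w_\alpha$, both theorems extend to cell complexes and to latent variables along harmonic directions, with the condition $\kappa=0$ in place of color separation.

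Two questions remain open. For non-Gaussian latent families, our lower bound concerns meters chosen independently of $\bm\theta$, and we do not know whether knowledge of $\bm\theta$ can reduce their number. Discrete-valued edge signals are also outside our model, and Proposition~\ref{prop:noise} suggests that they call for a different criterion.

\end{document}
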